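\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\Li{\mathcal{L}}
\newcommand\D{\mathrm{d}}
\newcommand\Id{\mathrm{Id}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Span}{span}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\title{\bf Regularity of Weak Lyapunov Functions of Uniformly Bounded Linear Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jouan and Naciri proved that finitely many Hurwitz matrices with a common analytic weak Lyapunov function define a switched system which is asymptotically stable for all nonchaotic inputs. We show that analyticity can be replaced by a Denjoy--Carleman class if and only if this class is quasi-analytic.

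On the one hand, a linear switched system with a quasi-analytic weak Lyapunov function has a polynomial one near the origin. On the other hand, we construct two Hurwitz $3\times3$ matrices which have a weak Lyapunov function in every non-quasi-analytic class, and a nonzero periodic solution for a periodic input. No such example exists in the plane.

We also show that every $r\geq3$ which is not an even integer is the best possible H\"older regularity of the weak Lyapunov functions of some linear switched system in $\R^5$.
\end{abstract}

\section{Introduction}

The subject of this paper is the regularity of the weak Lyapunov functions of a switched system defined by finitely many matrices $A_1,\dots,A_p$. When the system is asymptotically stable for all inputs, regularity is not an issue, because there is always a polynomial strict Lyapunov function (see \cite{MBC,MCS}). A system which is only uniformly bounded has a nonincreasing norm, but it may have no $C^1$ weak Lyapunov function (see \cite[Section 2]{MCS}). For such a system regularity is a hypothesis on the dynamics.

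Quadratic weak Lyapunov functions are studied in \cite{BJ,BJN}. Jouan and Naciri \cite{JN} work with smooth ones, and obtain their most explicit criteria for analytic ones. In particular, if the $A_i$ are Hurwitz and share an analytic weak Lyapunov function, then all solutions tend to zero for every nonchaotic input, hence for every input with dwell-time. They also give a planar example where this conclusion fails, but its vector fields are not analytic. We ask how far the hypothesis on the Lyapunov function can be weakened when the vector fields remain linear, and which systems each hypothesis covers.

Our first result is that quasi-analytic, analytic and polynomial weak Lyapunov functions, defined near the origin, exist for exactly the same linear systems. The linear results of \cite{JN} therefore hold in all quasi-analytic Denjoy--Carleman classes. The second result shows that they hold in no other such class. A single pair of Hurwitz $3\times 3$ matrices has a periodic switched solution, and yet has a weak Lyapunov function in every non-quasi-analytic class, in particular a $C^\infty$ one. The dimension and the number of matrices are both minimal. The third result concerns the standing smoothness assumption of \cite{JN}, which follows from no finite amount of differentiability. Every exponent $r\geq 3$, other than an even integer, is the exact regularity available for some system of five $5\times5$ matrices.

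The closest earlier examples that we know of are the planar Hurwitz pairs with a periodic solution of \cite{BBM}. They have $C^1$ weak Lyapunov functions (an explicit one is given in \cite[Section 4]{Morris}), and it is observed in \cite[proof of Theorem 4.2]{MCS} that they have no analytic one. We will see that they have no $C^2$ one either, so they do not separate the smooth case from the analytic one. The geometry of particular Lyapunov functions, the Barabanov norms, is studied in \cite{CGM,Morris2}, whereas our obstructions apply to all weak Lyapunov functions. The question is analogous to that of the regularity of critical subsolutions of Hamilton--Jacobi equations (see \cite{Bernard}).

Section~\ref{statement} contains the definitions, and Section~\ref{prelim} two lemmas on homogeneous functions. The quasi-analytic case is treated in Section~\ref{quasi}. The pair of $3\times3$ matrices is constructed in Section~\ref{smooth}, and Section~\ref{planar} shows that it has no planar analogue. The examples of finite regularity are given in Section~\ref{examples}.

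\section{Statement of the Problem}\label{statement}

Given real $d\times d$ matrices $A_1,\dots,A_p$, we consider
\begin{equation}\tag{S}\label{S}
\dot x=A_{u(t)}x,\qquad x\in\R^d,
\end{equation}
where the input $u:[0,+\infty)\to\{1,\dots,p\}$ is piecewise constant. The Euclidean norm is denoted by $|\cdot|$, and $\Li_AV(x)=\D V(x)\cdot Ax$.

\begin{defi}
A weak Lyapunov function for \eqref{S} is a $C^1$ positive definite function $V$, defined in a neighborhood of the origin, such that $\Li_{A_i}V\leq0$ for all $i$. It is global if it is defined on $\R^d$ and radially unbounded.
\end{defi}

\begin{defi}[see \cite{BJ,JN}]\label{nonchaotic}
An input $u$ is nonchaotic if, for every $\tau>0$ and every sequence $t_k\to+\infty$, there is $\varepsilon>0$ such that for infinitely many $k$ the input is constant on a subinterval of length $\varepsilon$ of $[t_k,t_k+\tau]$.
\end{defi}

Periodic inputs are nonchaotic. Propositions 3 and 5 of \cite{JN} give the following statement.
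\begin{equation}\tag{JN}\label{JN}
\parbox{0.82\textwidth}{\it If the $A_i$ are Hurwitz and \eqref{S} has a global analytic weak Lyapunov function, then for every nonchaotic input all solutions tend to $0$.}
\end{equation}

\begin{defi}
A weight is a positive log-convex sequence $M=(M_n)_{n\geq0}$ with $M_0=1$. A smooth function $f$ belongs to the Denjoy--Carleman class $C^M$ if for each compact subset of its domain there is $C$ such that, on this subset,
$$|\partial^\gamma f|\leq C^{1+|\gamma|}\,|\gamma|!\,M_{|\gamma|}\quad\text{for all }\gamma.$$
The weight and the class are quasi-analytic if $\sum_{n\geq1}M_{n-1}/(nM_n)=+\infty$.
\end{defi}

We use the following classical facts (see \cite{Thilliez}). The class $C^M$ contains the analytic functions and is closed under sums, products and composition. By the Denjoy--Carleman theorem, a function of a quasi-analytic class on an interval vanishes identically if its Taylor series at one point does, and a non-quasi-analytic class contains nonnegative bump functions of arbitrarily small support. Finally the derivatives of a function of class $C^M$ belong to the larger class defined by $(M_{n+1}/M_1)_n$, which is quasi-analytic when $C^M$ is.

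For $0<\alpha\leq1$, we denote by $C^{k,\alpha}$ the class of $C^k$ functions whose derivatives of order $k$ are locally $\alpha$-H\"older.

\section{Homogeneous Lyapunov Functions}\label{prelim}

A function $U$ is $2$-homogeneous if $U(tx)=t^2U(x)$ for $t\geq0$. The first lemma is Rosier's construction \cite{Rosier}.

\begin{lem}\label{homog}
If \eqref{S} has a weak Lyapunov function of class $C^k$ or $C^{k,\alpha}$, with $k\geq1$, then it has a $2$-homogeneous one which is of the same class on $\R^d\setminus\{0\}$.
\end{lem}

\begin{proof}
Let $V$ be the given function, and $m>0$ its minimum on the boundary of a small ball centered at $0$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ below $m/4$ and to $1$ above $m/2$. Set $\widetilde V=\varphi\circ V$ in the ball and $\widetilde V=1$ outside. Then $\widetilde V$ has the regularity of $V$, vanishes near $0$, and $\Li_{A_i}\widetilde V\leq0$. We take $U(x)=\int_0^{\infty}\widetilde V(tx)\,t^{-3}\,\D t$.
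\end{proof}

The second lemma extends a vector field from a subspace to the whole space. It is used in both constructions.

\begin{lem}\label{damping}
Let $U$ be $2$-homogeneous and of class $C^{2,1}$ on $\R^d\setminus\{0\}$, with $\D^2U\geq\Id$, and let $L$ be a Lipschitz constant of $\D^2U$ on the unit sphere. Let $P$ be a linear projection onto a subspace $E$, and $S$ an endomorphism of $E$, such that
$$\D U(x)|_{\ker P}=0\quad\text{and}\quad \D U(x)\cdot Sx\leq0\qquad\text{for all }x\in E\setminus\{0\}.$$
Then for $\mu\geq1+L\|S\|$ the matrix $A=SP-\mu(\Id-P)$, which coincides with $S$ on $E$, satisfies $\Li_AU(x)\leq-|x-Px|^2$ on $\R^d$.
\end{lem}

\begin{proof}
Write $x=v+n$ with $v\in E$ and $n\in\ker P$. By continuity we may assume $v\neq0$, so that the segment $[v,v+n]$ avoids the origin. First,
$$\D U(x)\cdot n=\int_0^1\D^2U(v+tn)(n,n)\,\D t\geq|n|^2.$$
Next, differentiating the identity $\D U\cdot n=0$ along $E$ gives $\D^2U(v)(n,Sv)=0$. Since $\D^2U$ is constant on rays, $\|\D^2U(v+tn)-\D^2U(v)\|\leq2Lt|n|/|v|$. Hence
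$$\D U(x)\cdot Sv=\D U(v)\cdot Sv+\int_0^1\D^2U(v+tn)(n,Sv)\,\D t\leq L\|S\|\,|n|^2.$$
The result follows because $Ax=Sv-\mu n$.
\end{proof}

\section{The Quasi-Analytic Case}\label{quasi}

For a smooth function $q$ we denote by $q_n$ the homogeneous term of degree $n$ of its Taylor series at the origin. We first bound the Taylor remainder by the first terms of the series, including near their common zeros. For analytic functions this is the classical use of the Bautin ideal (see \cite{FY}). In general we rely on Malgrange's theorem \cite[Chapter VI, \S1]{Malgrange}: \emph{a smooth function on an open set is a combination, with smooth coefficients, of finitely many given analytic functions as soon as its Taylor series at each point lies in the ideal generated by theirs.}

\begin{lem}\label{remainder}
Let $q$ belong to a quasi-analytic class near $0\in\R^d$. For every large enough $N$ there is $C$ such that, near the origin,
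$$\Big|q(x)-\sum_{n\leq N}q_n(x)\Big|\leq C|x|\sum_{n\leq N}|q_n(x)|.$$
\end{lem}

\begin{proof}
After rescaling, $G(t,x)=q(tx)$ is defined for $|t|<1$ and $|x|<2$. The ideal of $\R[x]$ generated by all the $q_n$ is generated by $q_0,\dots,q_{N_0}$ for some $N_0$.

Fix $x^0$ with $|x^0|<2$, and let $J$ be the ideal that these polynomials generate in $\R[[x-x^0]]$. By Krull's theorem $J=\bigcap_j(J+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. So a series belongs to $J$ if it is annihilated by all the finite sums $\Theta=\sum c_\gamma\partial^\gamma|_{x=x^0}$ which annihilate $J$. For such a $\Theta$ the function
$$t\longmapsto\Theta\, G(t,\cdot)=\sum c_\gamma t^{|\gamma|}(\partial^\gamma q)(tx^0)$$
belongs to a quasi-analytic class on $(-1,1)$, and its Taylor series at $0$ is $\sum t^n\Theta q_n=0$. It therefore vanishes identically.

Consequently the Taylor series of $\partial_t^jG(t^0,\cdot)$ at $x^0$ lies in $J$ for all $j$ and $t^0$. The Taylor series of $G$ at every point thus lies in the ideal generated by $q_0,\dots,q_{N_0}$, and Malgrange's theorem gives $G(t,x)=\sum_{n\leq N_0}g_n(t,x)q_n(x)$ with smooth $g_n$. For $N\geq N_0$, $|x|=1$ and $0\leq t\leq1/2$, Taylor's formula in $t$ now yields
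$$\Big|q(tx)-\sum_{n\leq N}q_n(tx)\Big|\leq Ct^{N+1}\sum_{n\leq N_0}|q_n(x)|\leq Ct\sum_{n\leq N}|q_n(tx)|.\qedhere$$
\end{proof}

\begin{theo}\label{polynomial}
For the system \eqref{S} the following statements are equivalent:
\begin{enumerate}
\item there is a global analytic weak Lyapunov function;
\item there is, near the origin, a weak Lyapunov function $V$ of a quasi-analytic class;
\item there is, near the origin, a polynomial weak Lyapunov function.
\end{enumerate}
Given $V$ as in 2, the polynomial can be taken to be $\sum_{n=1}^NV_n/(n+1)$ for any large enough $N$.
\end{theo}

\begin{proof}
Each of 1 and 3 implies 2.

$2\Longrightarrow3$. Let $q$ be one of the nonnegative functions $V$, $-\Li_{A_1}V,\dots,-\Li_{A_p}V$, and let $N$ be so large that Lemma~\ref{remainder} applies to all of them. For small $x$ consider the polynomial $\pi(s)=\sum_{n\leq N}q_n(x)s^n$, and set $\|\pi\|=\sum_{n\leq N}|q_n(x)|$. Since $q(sx)\geq0$, the lemma gives $\pi\geq-C|x|\,\|\pi\|$ on $[0,1]$. By equivalence of norms $\int_0^1|\pi|\geq2c\|\pi\|$, where $c>0$ depends on $N$ only. Hence $\int_0^1\pi\geq(2c-2C|x|)\|\pi\|$.

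Set $\Psi=(V_1,\dots,V_N)$, and for $v\in\R^N$ set $\ell(v)=\sum v_n/(n+1)$ and $\|v\|=\sum|v_n|$. The operators $\Li_{A_i}$ preserve the degree, so we have found $\varepsilon>0$ such that
\begin{equation}\label{cone}
\ell(\Psi(x))\geq c\|\Psi(x)\|,\qquad \ell(\Li_{A_i}\Psi(x))\leq-c\|\Li_{A_i}\Psi(x)\|\qquad(|x|\leq\varepsilon).
\end{equation}
Lemma~\ref{remainder} also gives $V=O(\|\Psi\|)$ near $0$, so by homogeneity $\Psi$ vanishes only at the origin and is proper. Thus $\ell\circ\Psi$ is a weak Lyapunov function.

$2\Longrightarrow1$. We keep the same notation, and choose $\eta>0$ such that $\|\Psi(x)\|>2\eta$ for $|x|\geq\varepsilon$. Let $\varphi$ be smooth and nondecreasing, with $\varphi(s)=s$ near $0$ and $\varphi=1$ above $c\eta/2$. Let $\chi$ be smooth on $\R^N$, equal to $1$ for $\|v\|\leq\eta$ and supported in $\{\|v\|<2\eta\}$. Define the smooth functions
$$Z=\chi\cdot(\varphi\circ\ell)+1-\chi,\qquad F_0(v)=\int_0^1Z(tv_1,t^2v_2,\dots,t^Nv_N)\,\frac{\D t}t.$$
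Near a point $v=\Psi(x)$ we have $Z=\varphi\circ\ell$ if $\|v\|<\eta$, and $Z=1$ otherwise, by \eqref{cone}. Hence $\D Z(\Psi(x))=\omega(x)\ell$, where $\omega\geq0$, $\omega=1$ near $0$, and $\omega(x)=0$ for $|x|\geq\varepsilon$. By \eqref{cone} again,
$$\D F_0(\Psi(x))\cdot\Li_{A_i}\Psi(x)=\int_0^1\omega(tx)\,\ell\big((\Li_{A_i}\Psi)(tx)\big)\frac{\D t}t\leq-\gamma(x)\|\Li_{A_i}\Psi(x)\|$$
for some positive continuous function $\gamma$ on $\R^d$. Moreover $F_0\circ\Psi$ is positive definite. It is at least $(c/N)\|\Psi\|$ near $0$, and at least $\log(|x|/\varepsilon)$ for $|x|\geq\varepsilon$.

By Whitney's approximation theorem \cite{Whitney}, for any positive continuous $\delta$ on $\R^N$ there is an analytic $F$ with $|F-F_0|+\|\D F-\D F_0\|<\delta$. As $\Psi$ is proper we can require $\delta\circ\Psi\leq\gamma$, and then $W=F\circ\Psi-F(0)$ satisfies $\Li_{A_i}W\leq0$. Finally $|W-F_0\circ\Psi|\leq(\sup\delta)\min(2,\|\Psi\|)$, so $W$ is positive definite and radially unbounded if $\sup\delta$ is small.
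\end{proof}

\begin{rema}
Plain truncation does not work. For $A=\operatorname{diag}(0,0,-1)$ take
$$V=x^2+y^2+z^4+z^2\big(y-x/(1-x)\big)^2.$$
On the curve $y=x/(1-x)$ the Taylor polynomial of degree $n\geq3$ of the last factor equals $-(n-2)x^{n+1}+O(x^{n+2})$. So no Taylor polynomial of $V$ of degree at least $5$ is a weak Lyapunov function. We do not know whether the polynomial in Theorem~\ref{polynomial} can always be chosen global, or homogeneous.
\end{rema}

\section{The Smooth Case}\label{smooth}

In this section $X=(x,y,z)\in\R^3$. For a small $\kappa>0$ we set
$$RX=(-y,\;x-\sqrt3z,\;\sqrt3y),\qquad PX=(x,\;y+\kappa z/\sqrt3,\;0),$$
\begin{equation}\label{pair}
A_1=R-\kappa\lambda\Id,\qquad A_2=PA_1P-\mu(\Id-P),
\end{equation}
where $\lambda\in(1/2,1)$ and $\mu>0$ are to be chosen. The matrix $R$ is skew-symmetric, so $A_1$ is Hurwitz. The map $P$ is a projection onto the plane $E=\{z=0\}$, on which $A_2$ acts by
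$$S=\begin{pmatrix}-\kappa\lambda&-1\\1&\kappa(1-\lambda)\end{pmatrix}.$$
This matrix has negative trace and positive determinant, so $A_2$ is Hurwitz too.

Let $e(\psi)=(\cos\psi,\sin\psi,0)$. In polar coordinates $re(\psi)$ the flow of $S$ reads
\begin{equation}\label{polar}
\dot r=\kappa(\sin^2\psi-\lambda)r,\qquad\dot\psi=1+\kappa\sin\psi\cos\psi.
\end{equation}
To describe the flow of $R$, set
$$T(\psi)=\int_0^\psi\frac{\D s}{1+3\sin^2s}=\frac12\arg(\cos\psi+2i\sin\psi),\qquad0\leq\psi\leq\pi.$$
For $0<\psi<\pi$, the orbit of $R$ starting at $e(-\psi)$ runs through $\{z<0\}$ and reaches $e(\psi)$ after time $2T(\psi)$. Indeed, with $T=T(\psi)$ and $Y=\frac12|\cos\psi+2i\sin\psi|$, this arc is given for $|t|\leq T$ by
$$y=Y\sin2t,\qquad z=\tfrac{\sqrt3}2Y(\cos2T-\cos2t),\qquad x=\dot y+\sqrt3z.$$
Finally we define
$$w(\psi)=\frac{\lambda-\sin^2\psi}{1+\kappa\sin\psi\cos\psi},\qquad H(\psi)=\int_{\pi/2}^\psi w,$$
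$$D(\psi)=2\lambda T(\psi)-H(\psi)+H(\pi-\psi).$$
For $0<\psi<\pi/2$, let us follow $A_1$ from $e(-\psi)$ during the time $2T(\psi)$, and then $A_2$ until the angle is $\pi-\psi$. By \eqref{polar} this sends
\begin{equation}\label{cycle}
e(-\psi)\quad\text{to}\quad-\exp(-\kappa D(\psi))\,e(-\psi).
\end{equation}
We choose $\lambda$ so that the least contracting of these cycles loses nothing.

\begin{lem}\label{tuning}
There exist $0<\psi_1<\psi_2<\pi/2$ and $0<\delta<T(\psi_1)/7$ with the following property. For every small $\kappa>0$ there is $\lambda\in(1/2,1)$ such that:
\begin{enumerate}
\item $D\geq0$ on $[0,\pi]$, and $D(\psi_*)=0$ for some $\psi_*\in(0,\pi/2)$;
\item $w>0$ on $[0,\psi_2]\cup[\pi-\psi_2,\pi]$;
\item $H(\psi_1)$ and $-H(\pi-\psi_1)$ are less than $-\delta$, while $H(\psi_2)$ and $-H(\pi-\psi_2)$ belong to $(\delta,3\delta)$.
\end{enumerate}
\end{lem}

\begin{proof}
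First let $\kappa=0$ and $\lambda\in[1/2,1]$. Then
$$D'(\psi)=\frac{2\sin^2\psi\,(1+3\sin^2\psi-3\lambda)}{1+3\sin^2\psi},$$
and $D(0)=(\lambda-\frac12)\pi$, $D(\frac\pi2)=\frac{\lambda\pi}2$, $D(\pi)=\frac\pi2$. With $\psi_0=\arcsin\sqrt{\lambda-1/3}$, the function $D$ decreases on $[0,\psi_0]$, increases on $[\psi_0,\pi-\psi_0]$, and then decreases. In particular it is positive on $[\pi/2,\pi]$.

The minimum of $D$ is negative for $\lambda=1/2$. It is positive for $\lambda=1$, since $w=\cos^2\psi$ in that case. On $[0,\pi/2]$ the function $D$ is strictly increasing in $\lambda$. So there is a unique $\lambda_0\in(1/2,1)$ for which $\min D=0$, and the corresponding $\psi_0$ is the only zero of $D$.

For $(\kappa,\lambda)=(0,\lambda_0)$ we have $H(\pi-\psi)=-H(\psi)$, $w\geq1/3$ on $[0,\psi_0]$, and
$$H(0)=-D(0)/2<0<\lambda_0T(\psi_0)=H(\psi_0).$$
For small $\delta$ there are thus $0<\psi_1<\psi_2<\psi_0$ with $H(\psi_1)=-2\delta$ and $H(\psi_2)=2\delta$. As $\delta\to0$ the point $\psi_1$ stays away from $0$, so we can fix $\delta<T(\psi_1)/7$.

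For small $\kappa>0$ the signs of $\min D$ at $\lambda=1/2$ and $\lambda=1$ persist, and we choose $\lambda\in(1/2,1)$ with $\min D=0$. By compactness and uniqueness, $\lambda$ tends to $\lambda_0$ and the zeros of $D$ tend to $\psi_0$ as $\kappa\to0$. The three properties follow by continuity.
\end{proof}

From now on $\lambda$ is given by this lemma. The Lyapunov function will be a perturbation of $|X|^2$, defined by the following function on the unit sphere.

\begin{lem}\label{corrector}
For all small $\kappa>0$ the following holds. For every non-quasi-analytic weight $M$ there is an even function $g$ of class $C^M$ on the unit sphere such that $\Li_Rg\leq\lambda$ and
\begin{equation}\label{equator}
\Li_Rg(e(\psi))=\sin^2\psi+(1+\kappa\sin\psi\cos\psi)\,(g\circ e)'(\psi)\qquad\text{for all }\psi.
\end{equation}
Its $C^3$ norm is bounded independently of $\kappa$ and $M$.
\end{lem}

\begin{proof}
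Fix $\psi_3\in(0,\psi_1)$ with $\sin\psi_3\leq1/3$. We need three functions on $\R$:
\begin{itemize}
\item $\rho$, with $0\leq\rho'\leq1$, $\rho(s)=0$ for $s\leq-\delta$, and $\rho(s)=s$ for $s\geq\delta$;
\item $\chi$, with values in $[0,1]$, equal to $0$ below $13/14$ and to $1$ near $1$;
\item $\theta$, even, with values in $[0,1]$, equal to $0$ for $|s|\leq\sqrt3\cos\psi_3$ and to $1$ for $|s|\geq\sqrt3\cos(\psi_3/2)$.
\end{itemize}
We fix smooth functions satisfying these conditions with slightly shorter transition intervals, and convolve them with an even nonnegative bump of class $C^M$, of integral $1$ and small support. The resulting functions, their derivatives and their primitives are of class $C^M$. Their derivatives of orders $1$ to $4$ are bounded independently of $M$.

\emph{Step 1: the equator.} Define $g_0$ to be $\rho(H)$ on $[0,\psi_2]$, $H$ on $[\psi_2,\pi-\psi_2]$, and $-\rho(-H)$ on $[\pi-\psi_2,\pi]$. By Lemma~\ref{tuning} these formulas agree near the junctions, and $g_0=0$ on $[0,\psi_1]\cup[\pi-\psi_1,\pi]$. We extend $g_0$ with period $\pi$ and set
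$$a=\lambda-\sin^2\psi-(1+\kappa\sin\psi\cos\psi)g_0',\qquad\Lambda(\psi)=2\lambda T(\psi)-g_0(\psi)+g_0(-\psi).$$
For $\psi\in[\psi_2,\pi-\psi_2]$ we have $a(\psi)=a(-\psi)=0$ and $\Lambda=D\geq0$. On the rest of $[0,\pi]$ we have $0\leq g_0'\leq w$, so that $0\leq a\leq1$ everywhere.

On $[0,\psi_1]$ and on $[\pi-\psi_2,\pi]$ we have $g_0(\psi)\leq0\leq g_0(-\psi)$, hence $\Lambda\geq T$. On $[\psi_1,\psi_2]$ we have $\Lambda\geq T-6\delta\geq T/7$. With $\eta=\int_{-1}^1\chi\leq1/14$ it follows that
$$m(\psi):=\frac1{2-2\eta}\Big(\frac{\Lambda(\psi)}{T(\psi)}-\eta\big(a(\psi)+a(-\psi)\big)\Big)\geq0\qquad(0<\psi<\pi).$$

\emph{Step 2: the orbits that cross the equator.} The function $I=\sqrt3x+z$ is a first integral of $R$. The map
$$(\psi,s)\longmapsto\exp\big((1+s)T(\psi)R\big)e(-\psi),\qquad0<\psi<\pi,\quad|s|\leq1,$$
gives analytic coordinates on the part $\{|I|<\sqrt3,\ z\leq0\}$ of the sphere, with $I=\sqrt3\cos\psi$. In these coordinates set
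$$b(\psi,s)=a(-\psi)\chi(-s)+a(\psi)\chi(s)+m(\psi)\big(1-\chi(s)-\chi(-s)\big)\geq0,$$
$$g_1(\psi,s)=g_0(-\psi)+T(\psi)\int_{-1}^s\big(\lambda-b(\psi,s')\big)\,\D s'.$$
Then $\Li_Rg_1=\lambda-b\leq\lambda$. Since $\int_{-1}^1b\,\D s=\Lambda/T$, we also have $g_1(\psi,1)=g_0(\psi)$. Therefore, for $\psi\notin\pi\mathbb Z$ and small $t$, the formula
\begin{equation}\label{crossing}
g_1\big(\exp(tR)e(\psi)\big)=g_0(\psi)+t(\lambda-a(\psi))
\end{equation}
holds on the side $z\leq0$. Extend $g_1$ by $g_1(-X)=g_1(X)$. As $g_0$ and $a$ are $\pi$-periodic, \eqref{crossing} then holds on both sides. So $g_1$ is of class $C^M$ on the band $\{|I|<\sqrt3\}$, where $\Li_Rg_1\leq\lambda$. On the equator it satisfies $g_1=g_0$ and $\Li_Rg_1=\lambda-a$.

\emph{Step 3: the two caps.} On the sphere set
$$g_2=\frac1{2\kappa}\log\big(|PX|^2+z^2\big)=\frac1{2\kappa}\log\Big(1+\frac{2\kappa yz}{\sqrt3}+\frac{\kappa^2z^2}3\Big).$$
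This function is even and analytic, and tends to $yz/\sqrt3$ in the $C^3$ topology as $\kappa\to0$. On the caps $\{|I|\geq\sqrt3\cos\psi_3\}$ we have $y^2\leq1-I^2/4\leq1/3$, and thus
$$\Li_R(yz/\sqrt3)=y^2+xz/\sqrt3-z^2\leq\tfrac13+\tfrac1{12}<\tfrac12.$$
Hence $\Li_Rg_2\leq\lambda$ on the caps for small $\kappa$. At the points of the equator which lie in the caps, $g_2=0=g_0$ and $\Li_Rg_2=\sin^2\psi=\lambda-a$.

Now let $g=(1-\theta(I))g_1+\theta(I)g_2$. Since $\Li_RI=0$ we get $\Li_Rg\leq\lambda$ on the sphere. On the equator $g=g_0$ and $\Li_Rg=\lambda-a$, which is \eqref{equator}. The function $g_1$ is only used for $\psi\in[\psi_3/2,\pi-\psi_3/2]$, and the coordinates do not depend on $\kappa$ or $M$. The formulas above therefore give a uniform $C^3$ bound.
\end{proof}

\begin{theo}\label{counterexample}
There exist $\kappa,\lambda,\mu$ such that the $3\times3$ matrices \eqref{pair} have the following properties:
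\begin{enumerate}
\item for some periodic input, which takes the values $1$ and $2$ alternately, the system has a nonzero periodic solution;
\item for every non-quasi-analytic weight $M$, the system has a global weak Lyapunov function of class $C^M$;
\item all the convex combinations of $A_1$ and $A_2$ are Hurwitz.
\end{enumerate}
\end{theo}

\begin{proof}
Item 1 holds for all small $\kappa$ and all $\mu$, by \eqref{cycle} with $\psi=\psi_*$.

For a non-quasi-analytic weight, let $g$ be given by Lemma~\ref{corrector} and set
$$U(X)=|X|^2\exp\big(2\kappa g(X/|X|)\big).$$
By the uniform $C^3$ bound we can fix $\kappa$, independently of the weight, so small that $\D^2U\geq\Id$ and that $\D^2U$ is $1$-Lipschitz on the sphere. We have $\Li_{A_1}U=2\kappa(\Li_Rg-\lambda)U\leq0$. By \eqref{polar} and \eqref{equator},
$$\D U(X)\cdot SX=\D U(X)\cdot A_1X\leq0\qquad(X\in E).$$
For $X\in E$ the vector $A_1X-SX=y(0,-\kappa,\sqrt3)$ spans $\ker P$ when $y\neq0$. By continuity $\D U$ vanishes on $\ker P$ at all points of $E$. With $\mu=1+\|S\|$, Lemma~\ref{damping} gives
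\begin{equation}\label{strict}
\Li_{A_2}U(X)\leq-|X-PX|^2.
\end{equation}
The matrices are now fixed. For every non-quasi-analytic class they have a $2$-homogeneous weak Lyapunov function $U$ which belongs to this class outside the origin.

To deal with the origin, let $M$ be given and $b_n=M_{n-1}/M_n$. This sequence is nonincreasing and $\sum b_n/n<\infty$. Choose $\varepsilon_j>0$ with $\sum_n\min(b_n,\varepsilon_j)/n\leq2^{-j}$, and set $b_n'=\sum_{j\geq1}\min(b_n,\varepsilon_j)$. Then $M_n'=1/(b_1'\cdots b_n')$ is a non-quasi-analytic weight. Since $b_n\to0$ we have $b_n'/b_n\to\infty$, so $C^nM_n'=O(M_n)$ for every $C$.

Take $U$ of class $C^{M'}$ outside the origin, and a nondecreasing $\varphi$ of class $C^{M'}$ equal to $0$ below $1$ and to $1$ above $2$. The function $\varphi(2^jU)$ is of class $C^{M'}$ on $\R^3$ and constant outside a compact set. So there is $C_j$ with $|\partial^\gamma(\varphi(2^jU))|\leq C_j|\gamma|!\,M_{|\gamma|}$ for all $\gamma$. We set
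$$V=\sum_{j\leq0}\varphi(2^jU)+\sum_{j>0}\frac{\varphi(2^jU)}{2^jC_j}.$$
The first sum is locally finite, so $V$ is of class $C^M$. It is a nondecreasing function of $U$, positive definite and radially unbounded. This proves item 2.

Finally let $A=(1-\nu)A_1+\nu A_2$ with $0<\nu<1$. As $\Li_AU\leq0$, either $A$ is Hurwitz or it has a nonzero periodic or constant solution. Along such a solution $U$ is constant, so $z\equiv0$ by \eqref{strict}. Then $\dot z=(1-\nu)\sqrt3y$ gives $y\equiv0$, and $\dot y=x$ gives $x\equiv0$, a contradiction.
\end{proof}

Theorems~\ref{polynomial} and~\ref{counterexample} together give the exact range of validity of \eqref{JN}.

\begin{cor}
Let $M$ be a weight. Statement \eqref{JN} remains true, in all dimensions, with ``of class $C^M$'' in place of ``analytic'' if and only if $M$ is quasi-analytic.
\end{cor}

\begin{rema}
The periodic input of Theorem~\ref{counterexample} is regular in the sense of \cite{JN}, and both centre manifolds are reduced to the origin. Propositions 4 and 5 and Theorems 3 and 4 of \cite{JN} therefore also fail in every non-quasi-analytic class, even for linear vector fields.
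\end{rema}

\section{Planar Linear Switched Systems}\label{planar}

In the plane two derivatives are enough, so the dimension in Theorem~\ref{counterexample} cannot be lowered.

\begin{prop}\label{plane}
Let $d=2$. If the $A_i$ are Hurwitz and \eqref{S} has a $C^2$ weak Lyapunov function, then for every nonchaotic input all solutions tend to $0$.
\end{prop}

\begin{proof}
By Lemma~\ref{homog} there is a weak Lyapunov function of the form $U=r^2\exp(2h(\psi))$ in polar coordinates, with $h$ of class $C^2$. Write the flow of $A_i$ as $\dot r=\rho_i(\psi)r$, $\dot\psi=\omega_i(\psi)$. The function $a_i=-(\rho_i+\omega_ih')$ is $C^1$ and nonnegative. As $A_i$ is invertible, $\omega_i\neq0$ wherever $a_i=0$. On the unit circle,
\begin{equation}\label{det}
\det(A_ix,A_jx)=a_j\omega_i-a_i\omega_j.
\end{equation}
Call $i$ and $j$ equivalent if $A_i$ and $A_j$ are proportional, necessarily with a positive factor. For inequivalent indices the left side of \eqref{det} is a nonzero quadratic form. So the set $\Sigma$ of the points of $\Gamma=\{U=1\}$ where $a_i=a_j=0$ for some inequivalent $i,j$ is finite.

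Suppose that a solution $x(\cdot)$ for a nonchaotic input does not tend to $0$. After scaling, $U(x(t))\to1$. By compactness, as in \cite[Proposition 2]{JN}, there are $t_k\to+\infty$ such that the indicator functions of $\{u(t_k+\cdot)=i\}$ converge weakly to functions $w_i$, and $x(t_k+\cdot)$ converges locally uniformly to a solution $\phi:[0,+\infty)\to\Gamma$ of $\dot\phi=\sum w_iA_i\phi$. We have $w_i\geq0$, $\sum w_i=1$, and $w_i\,a_i(\phi)=0$ almost everywhere. By Definition~\ref{nonchaotic} every interval contains a subinterval on which some $w_i$ equals $1$. Hence $\phi$ is constant on no interval.

Consider a maximal time interval on which $\phi$ avoids $\Sigma$. It is covered by the relatively closed sets $\{a_i(\phi)=0\}$, which are disjoint for inequivalent indices. By connectedness there is an $i$ such that $a_i(\phi)=0$ and $\dot\phi=c(t)A_i\phi$ on the whole interval, with $c$ between two positive constants. Thus $\phi$ moves monotonically along $\Gamma$, and the interval is bounded because $A_i$ is Hurwitz. Unless the interval contains $t=0$, the curve $\phi$ runs through a whole arc of $\Gamma\setminus\Sigma$, which takes a time bounded from below. These intervals have dense union, so they follow one another without gaps.

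At a common endpoint of two of them, let $\phi$ arrive at the angle $\bar\psi$ with index $i$ and leave with index $j$. Suppose that $i$ and $j$ are inequivalent and, for instance, that $\omega_i(\bar\psi)>0$. Then $a_i=0$ to the left of $\bar\psi$. By \eqref{det} the same cannot hold for $a_j$, so $\omega_j(\bar\psi)>0$ and $a_j=0$ to the right of $\bar\psi$. The form \eqref{det} therefore changes sign at $\bar\psi$. But $a_i$ and $a_j$ vanish at $\bar\psi$ together with their derivatives, and a binary quadratic form with a double zero does not change sign.

All the indices used by $\phi$ are consequently equivalent, and $\phi(t)\to0$. This contradicts $\phi(t)\in\Gamma$.
\end{proof}

\section{Examples of Finite Regularity}\label{examples}

Let $r\geq3$ be a real number which is not an even integer. We write $r=k+\alpha$, with $k$ an integer and $0<\alpha\leq1$, and set $a=r-1\geq2$. We will force every weak Lyapunov function to have, on a certain surface, a transversally nondegenerate minimum along a curve $y=\delta\sign(s)|s|^a$. The surface is made of solutions of the convexified system along which the Euclidean norm is constant, the solutions studied in \cite{BJN}.

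On $\R^4$ consider the linear forms
$$w=x_2+(1+a)x_3,\qquad s=x_3+\sqrt a\,x_4,\qquad y=x_3+x_4/\sqrt a,$$
and the matrices $A$ and $B$ defined by
$$Ax=(0,\,-x_3,\,x_2-\sqrt a\,x_4,\,\sqrt a\,x_3)-w\cdot(0,1,1+a,0),\qquad Bx=(-x_2,x_1,0,0).$$
The flow of $B$ preserves $s$, $y$ and $|x|$, and a direct computation gives
\begin{equation}\label{cascade}
\Li_As=-s-aw,\qquad\Li_Ay=-ay-aw,\qquad\Li_A|x|^2=-2w^2.
\end{equation}
Let $\rho$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set
$$\varphi(s,y)=\sign(s)|s|^a\rho(y/s),\qquad\zeta(x)=y-\delta\,\varphi(s,y)\,|x|^{1-a},$$
with $\varphi(0,y)=0$. The function $\varphi$ is odd, $C^1$, homogeneous of degree $a$, and smooth on $\R^2\setminus\{0\}$. The function $\zeta$ is odd and homogeneous of degree $1$. Since $y\varphi$ and $\varphi^2$ are homogeneous of degrees $r$ and $2a\geq r$, they are of class $C^{k,\alpha}$ on $\R^2$. Hence $\zeta^2$ is of class $C^{k,\alpha}$ on $\R^4\setminus\{0\}$.

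\begin{lem}\label{base}
If $\delta>0$ and then $\varepsilon>0$ are chosen small enough, the function $W=|x|^2+\varepsilon\zeta^2$ satisfies $\Li_AW\leq0$ and $\Li_BW=0$.
\end{lem}

\begin{proof}
The second relation is clear. By \eqref{cascade} and Euler's identity,
$$\Li_A\zeta=-a\zeta+\delta(a-1)\,y\,\partial_y\varphi\,|x|^{1-a}+O(|w|),$$
uniformly on $\R^4\setminus\{0\}$. Where $\partial_y\varphi\neq0$ we have $|s|\leq|y|$, and therefore $(|\varphi|+|y\partial_y\varphi|)|x|^{1-a}\leq C|y|$. For small $\delta$ we get $|\zeta|\geq|y|/2$ at these points, and the middle term is at most $|\zeta|$ in absolute value. Thus
$$\Li_A(\zeta^2)\leq-2(a-1)\zeta^2+C'|\zeta||w|\leq C''w^2,$$
and $\Li_AW\leq(\varepsilon C''-2)w^2$.
\end{proof}

\begin{theo}\label{exact}
Let $r=k+\alpha\geq3$, with $k$ an integer and $0<\alpha\leq1$, and assume that $r$ is not an even integer. There exist five $5\times5$ matrices for which \eqref{S} has a global weak Lyapunov function of class $C^{k,\alpha}$, but no weak Lyapunov function, even near the origin, of class $C^{k+1}$ or of class $C^{k,\beta}$ with $\alpha<\beta\leq1$.
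\end{theo}

\begin{proof}
\emph{Step 1: the surface.} For $(s,y)$ in a small open square centered at $0$, let $\sigma(s,y)$ be the unit vector of $\R^4$ with $w=0$, $x_1>0$ and the given values of $s$ and $y$. The map $\sigma$ is analytic and $\sigma(0,0)=e_1$. Set
$$Y(x)=Ax+\nu(x)Bx,\qquad\nu=-\Li_Aw/x_1.$$
As $\Li_Bw=x_1$, we have $\D w\cdot Y=0$. By \eqref{cascade}, $Y$ is tangent to the image of $\sigma$, where it reads
\begin{equation}\label{node}
\dot s=-s,\qquad\dot y=-ay.
\end{equation}
Since $Ae_1=0$, we can take the square so small that $|\nu\circ\sigma|\leq1$. On this surface $Y(x)$ is then a nonnegative combination of $(A-B)x$ and $Bx$. Fix $\delta$ as in Lemma~\ref{base}, and $s_*>0$ so small that $x^*=\sigma(s_*,\delta s_*^a)$ is defined and $\delta s_*^a\leq s_*$. Then $\zeta(x^*)=0$.

\emph{Step 2: the five matrices.} Write $X=(x,z)\in\R^4\times\R$. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ near $1$, and set
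$$U(X)=|X|^2+\varepsilon\,\chi(z^2/|X|^2)\,\zeta(x)^2,\qquad Q(X)=|X|^2+\varepsilon y^2.$$
The function $U$ is $2$-homogeneous. Outside the origin it is of class $C^{k,\alpha}$, hence $C^{2,1}$. We fix $\varepsilon>0$ so small that Lemma~\ref{base} holds and $\D^2U\geq\Id$. The matrices $A_1,\dots,A_5$ are given by Lemma~\ref{damping}, with the following data:
$$\begin{array}{c|l|l|l}
&\text{subspace }E&\text{projection }P&\text{endomorphism }S\\\hline
A_1&\{z=0\}&\text{orthogonal}&A-B\\
A_2&\{z=0\}&\text{orthogonal}&B\\
A_3&\Span(e_1,e_5)&\text{orthogonal}&\text{nonzero, skew}\\
A_4&\Span(x^*,e_5)&\text{orthogonal}&\text{nonzero, skew}\\
A_5&\{w=s=z=0\}&Q\text{-orthogonal}&\text{nonzero, }Q\text{-skew}
\end{array}$$
Let us check the hypotheses of that lemma. On $\{z=0\}$ we have $U=W$ and $\partial_zU=0$, and Lemma~\ref{base} applies. The function $\zeta$ vanishes on the lines $\R e_1$ and $\R x^*$, so $\D U=\D|X|^2$ along the third and fourth subspaces. Both $\varphi$ and $\D\varphi$ vanish for $s=0$, so $\D U=\D Q$ along the fifth one, which is a plane containing $e_1$.

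Thus $\Li_{A_i}U\leq0$ for all $i$. A high power of $U$ is a global weak Lyapunov function of class $C^{k,\alpha}$ on $\R^5$.

\emph{Step 3: the obstruction.} Suppose that there is a weak Lyapunov function of class $C^{k+1}$, or $C^{k,\beta}$ with $\beta>\alpha$. By Lemma~\ref{homog} there is a $2$-homogeneous one, $V$, of the same class outside the origin, and we may assume $V(e_1)=1$. It is constant on each closed orbit of each $A_i$. This has three consequences:
\begin{itemize}
\item The unit circles of the third and fourth subspaces meet at $e_5$, so $V(\pm x^*)=1$.
\item The points $-x^*$ and $\sigma(-s_*,-\delta s_*^a)$ lie on the same orbit of $B$, so $V=1$ at the latter too.
\item By homogeneity, $V=Q$ on the fifth subspace.
\end{itemize}
The function $f=V\circ\sigma-1$ therefore satisfies
$$f(s_*,\delta s_*^a)=f(-s_*,-\delta s_*^a)=0,\qquad f(0,y)=\varepsilon y^2.$$
By Step 1 it is nonincreasing along the solutions of \eqref{node}, which stay in the square and tend to $(0,0)$. Hence $f\geq0$, and $f=0$ on the curve
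$$y=\delta\sign(s)|s|^a,\qquad|s|\leq s_*.$$
It follows that $\partial_yf=0$ on this curve, whereas $\partial_y^2f(0,0)=2\varepsilon\neq0$. By the implicit function theorem, $s\mapsto\sign(s)|s|^a$ has near $0$ the regularity of $\partial_yf$, that is $C^k$ or $C^{k-1,\beta}$.

This is false. If $\alpha<1$, its derivative of order $k-1$ is a nonzero multiple of $s^\alpha$ for $s>0$. If $\alpha=1$, then $a=k$ is even, and the derivative of order $k$ of $\sign(s)s^k$ jumps at $0$.
\end{proof}

\begin{cor}
For every integer $k\geq1$, some linear switched system has a weak Lyapunov function of class $C^k$ and none of class $C^{k+1}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{exact} with $r=3$ if $k=2$, and with $r=k+1/2$ if $k\geq3$. For $k=1$ take the planar Hurwitz pair of \cite[Section 4]{Morris}. It has a $C^1$ weak Lyapunov function and a nonzero periodic solution for a periodic input, so by Proposition~\ref{plane} it has no $C^2$ one.
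\end{proof}

\end{document}
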